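# The Communication Cost of Regret-Optimal Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated reinforcement learning, $M$ agents explore the same Markov decision process (MDP) and exchange messages through a server. Existing regret-optimal protocols synchronize statistics of state-action pairs, so their communication grows at least linearly with the number of actions. We show that this is unnecessary. For episodic MDPs with $S$ states, $A$ actions and horizon $H$, we give a protocol whose total regret over $K$ episodes per agent is $\widetilde O(\sqrt{H^3SAMK}+(A+M)SH^6)$. The leading term is minimax optimal even with unlimited communication. The protocol sends $\widetilde O(MSH^2)$ bits in total. We also show that a protocol sending $o(MSH/\log K)$ bits has worst-case regret $\Omega(M\sqrt{H^3SAK})$, the rate of $M$ isolated agents. This determines the communication cost in terms of $M$, $S$, $A$ and $K$ up to logarithmic factors, and leaves a gap of one factor of $H$.

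## 1 Introduction

Federated reinforcement learning (RL) lets many agents learn a common task without sending their trajectories to one place. The usual goal is *linear speedup*: $M$ agents that each play $K$ episodes should have the regret of one agent that plays $MK$ episodes. A basic question is how much communication this requires. For multi-armed bandits, $\widetilde O(M)$ communication suffices and $\Omega(M)$ is necessary (Wang et al., 2020). For MDPs the question has remained open. Federated Q-learning reaches the minimax regret by sending on the order of $MH^3S^2A$ numbers, up to logarithms (Zheng et al., 2025). To our knowledge, every known worst-case communication bound for linear speedup is at least linear in $SA$.

We approach the question through an idea that Kao, Wei and Subramanian (2022) developed for a different problem. In their model a leader and a follower act in turn, and the leader never sees the follower's action. They show that the leader needs no statistics about that action. It is enough for her estimates to stay above the follower's, which she arranges with a bonus equal to the follower's regret bound divided by the number of visits.

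We treat the server as such a leader and the agents as its followers. The server publishes one optimistic value per state. It lowers this value in steps equal to a regret budget divided by the number of visits, and only when the agents report that no action justifies the current value. Most actions are examined by a single agent and are never mentioned to the server.

In more detail, our protocol has regret $\widetilde O(\sqrt{H^3SAMK}+(A+M)SH^6)$ and sends $\widetilde O(MSH^2)$ bits (Theorem 7). It runs in polynomial time and needs no public randomness. The main difficulty is the optimal power of $H$. Each action is examined about $H$ times, possibly by different agents, and the old samples cannot be passed on. We show that the public history of state values can replace those samples if each examination uses a random safety margin.

Next, we prove that with fewer than order $MSH/\log K$ bits, cooperation gives no speedup in the worst case (Theorem 8). We do not close the factor $H$ between the two bounds.

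**Related work.** Agarwal et al. (2021) and Labbi et al. (2025) give model-based protocols whose number of synchronizations is logarithmic in $K$ and linear in $SA$. Zheng et al. (2024) obtain linear speedup for Q-learning with $\widetilde O(M^2H^4S^2A)$ transmitted numbers. The closest results are those of Zheng et al. (2025) and Zhang et al. (2025), which attain the minimax leading term. With a generative model, Salgia and Chi (2024) prove a bit lower bound linear in $SA$ for algorithms that intermittently average Q-tables. Our protocol is outside that class.

Several of our tools are borrowed. Splitting actions among agents appears in Wang et al. (2020), and scanning actions against a threshold in Liau et al. (2018). We balance the load by work stealing (Blumofe and Leiserson, 1999). Our pooled estimates are a form of reference-advantage decomposition (Zhang et al., 2020; Li et al., 2021). The random margins resemble the exponential shifts of Miller et al. (2013). We handle their adaptive use by counting transcripts, as in Dwork et al. (2015), and compress them with Nisan's generator, as in Indyk (2006).

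## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $N=MK$. Given $\delta\in(0,1)$, let $L=c_L\log(2SAHN/\delta)\ge 8$ for a large universal constant $c_L$. We write $X\lesssim Y$ or $X=\widetilde O(Y)$ if $X\le L^cY$ for a universal constant $c$.

**Federated MDPs.** We include the step in the state, so there are $SH$ states $x=(h,s)$. Playing $a\in[A]$ at $x$ produces an *outcome* $(r,x')$ from an unknown distribution, where $r\in[0,1]$ and $x'$ is a state at step $h+1$. We write $\mathbb E_{x,a}$ for expectation over this outcome. We may assume $r\in\{0,1\}$, since replacing $r$ by a Bernoulli variable of mean $r$ changes no value function. The functions $V^\pi$, $V^*$ and $Q^*$ have their usual meanings, and all values at step $H+1$ are zero.

In episode $k\in[K]$, each agent $m\in[M]$ chooses a policy $\pi_{k,m}$ and runs it in its own independent copy of the MDP, from an arbitrary initial state $x_{k,m}$. It sees only its own trajectory. The number $K$ is known. The regret is
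$$\mathrm{Reg}=\sum_{k=1}^K\sum_{m=1}^M\big(V^*(x_{k,m})-V^{\pi_{k,m}}(x_{k,m})\big).$$

**Communication.** Before each episode, the server and the agents may exchange any number of nonempty binary messages. Either side may start an exchange, and silence is free. An agent's behavior depends only on its observations, its random coins, and the sequence of messages it has received before each episode. We count all bits in both directions, so a broadcast is charged $M$ times.

**Benchmark.** One learner can simulate all the agents in $N$ episodes. The lower bound $\Omega(\sqrt{H^3SAN})$ of Domingues et al. (2021) therefore applies regardless of communication. Agents that learn separately have minimax regret of order $M\sqrt{H^3SAK}$, up to logarithms, which is $\sqrt M$ times larger.

## 3 Learning with Few Bits

The server maintains a public table $V\ge V^*$. To lower $V(x)$ by $d$, it must know that $\mathbb E_{x,a}[r+V(x')]\le V(x)-d$ for every action $a$. It does not need any of these expectations. The agents can therefore divide the actions into intervals, *clear* each action by a statistical test, and report only when an interval is finished. An action that is hard to clear has a small Bellman error, so playing it costs little.

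A first attempt is to test every action from scratch for every decrement. Our analysis allows about $H$ decrements per state, and repeating the tests that often loses a factor $\sqrt H$. Giving each action a permanent owner does not solve this, because the owner may stop visiting $x$.

Instead, we use the fact that each past decrement publicly certifies one inequality for *every* action. An agent can test whether the current inequality follows from an old one. The two differ mainly through the change in $V(x')$, which has low variance, so this test is fast. It succeeds only if the old inequality is stronger by some margin. We draw the margins at random, so that a few past inequalities are strong enough to imply most later ones.

The protocol has three parameters: an integer $\kappa\ge H$, a power of two $\Lambda\ge H$, and $0<\lambda\le 1/(8L^2H^2)$. Put $J=\kappa SH$. For a sequence with average $\bar y$, define
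$$\mathrm{rad}(y_1,\dots,y_n)=c_0\Big(\sqrt{L\textstyle\sum_i(y_i-\bar y)^2}+HL^2\Big),$$
where $c_0$ is the constant of Lemma 10.

**Counting.** When the server needs to count samples, each agent reports its own count whenever that count reaches a power of two. If the true total is $n$, the sum $\hat n$ of the latest reports lies in $[n/2,n]$.

**Sweeps.** Initially $V(h,s)=H-h+1$. Let $V^k$ be the table during episode $k$. The step size at $x$ is
$$d(x)=\min\{H,\Lambda/\tilde n\},$$
where $\tilde n$ is the largest power of two not exceeding $\max\{\hat n,1\}$, and $\hat n$ counts visits to $x$. Here $\Lambda$ is the followers' regret budget per state.

At each state the episodes are divided into *sweeps*, during which $V(x)$ and $d(x)$ are fixed. A sweep is *completed* when all $A$ actions have been cleared. It is *abandoned* if $d(x)$ changes first. The work on one action in one sweep is a *trial*.

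**Assigning trials.** At each state, every agent has a current action and a queue, which is an interval of untouched actions. At the start of a sweep, agent 1 has action 1 and the queue $\{2,\dots,A\}$, and the other agents are free. When an agent's trial ends, it silently takes the next action from its queue. If the queue is empty, it reports that it is free.

The server records the last length it has heard for each queue. To serve a free agent, it contacts the agent with the largest positive record. That agent gives the larger half of its actual queue to the free agent, who starts on the first action received. Both records are then updated. If the queue was empty, the server tries again. Once all records are zero, a free agent instead joins an open trial with the fewest agents.

**Margins.** Sweep $j$ at $x$ uses a margin $\xi_j(x,a)\in[\bar\xi]$ for action $a$, where $\bar\xi=\lceil\log_2K\rceil+1\le L$. The margin is the position of the first one in a block of $\bar\xi$ bits, or $\bar\xi$ if there is none. All blocks come from a pseudorandom generator with a seed of $O(JL^2)$ bits, specified in the proof of Lemma 5.

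With $\xi=\xi_j(x,a)$ and $d=d(x)$, define the following functions of the outcome in episode $k$:
$$w=V^k(x)-r-V^k(x'),\qquad \phi=\psi_\xi(w),\qquad\text{where } \psi_\xi(z)=z-\xi(d+\lambda z^2).$$
Note that $|w|\le H$, that $|\phi|\le 3LH$, and that $\psi_\xi$ is increasing on $[-H,H]$. The trial tries to establish $\mathbb E_{x,a}\phi\ge0$.

**Certificates.** A certificate for $(x,a)$ is a function $f$ of the outcome for which $\mathbb E_{x,a}f\ge0$ has already been established. There are two kinds.

- *Sweep certificates.* Let $V^{[j]}$, $w_{[j]}$ and $\phi_{[j]}$ denote $V^k$, $w$ and $\phi$ for the last episode $k$ of sweep $j$ at $x$. If that sweep was completed, $\phi_{[j]}$ is a certificate. Every agent can compute it from public information.

- *Pool certificates.* Samples are grouped into *pools*. If $A\ge H$, each trial is a pool. If $A<H$, all samples of $(x,a)$ form one pool, with all agents as members. A pool's episodes are divided into *windows*. Let $n_q$ be its number of samples at the end of window $q$, with $n_0=0$. Window $q$ closes after the first episode in which the pool's count satisfies $\hat n\ge\max\{1,2n_{q-1}\}$. Let $V^{(q)}$ be the table in the window's first episode, and let $y=r+V^{(q)}(x')$. The members aggregate the number $\nu_q$ of samples in the window and the sums of $y$ and $y^2$. The certificate for window $q+1$ is
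$$f_q=\min\Big\{H,\frac{\sum y+\mathrm{rad}(y)}{\nu_q}\Big\}-r-V^{(q)}(x').$$

A pool with one member is run locally, without messages. It is handed to the server when a second agent joins.

**Tests.** A *segment* is a maximal run of episodes that one agent spends in one trial and one window. In each segment the agent runs one test for every sweep certificate, and one for the current pool certificate if there is one. The test for $f$ evaluates $Y=\phi-f$ on the agent's samples in that segment, using the $\phi$ in force when each sample is drawn. It *passes* when $\sum Y>\mathrm{rad}(Y)$.

> **Algorithm 1: Federated sweeps**
>
> The server broadcasts a uniformly random seed and starts a sweep at every state. For $k=1,\dots,K$:
>
> 1. The server assigns trials to all free agents. Each agent plays one episode, using its current action at every state.
> 2. If a test passes, its action is cleared and the trial ends for all agents in it.
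> 3. Counts are reported, and windows that are due are closed.
> 4. At each state with a completed sweep, the server sets $V(x)\leftarrow (V(x)-d(x))_+$. It then recomputes all step sizes.
> 5. Wherever a sweep was completed or abandoned, the server broadcasts $V(x)$ and $d(x)$ and starts a new sweep. If this would bring the total number of sweeps above $J$, it instead *halts*: communication stops and all agents play action 1 from then on.

We now state the lemmas used in the analysis. Their proofs are in Appendix A.

**Lemma 1.** *Algorithm 1 always sends $O(MJL^3)$ bits.*

From here on, we consider only the episodes played before a halt. A sweep or window still open after the last of them is regarded as ending there. Lemmas 2–6 hold simultaneously with probability at least $1-\delta$, and their hidden constants do not depend on $\kappa$, $\Lambda$ or $\lambda$.

The first of these is the analogue of the domination lemma of Kao et al. (2022). The leader never goes below what the followers have established.

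**Lemma 2.** *Every certificate $f$ for $(x,a)$ has $\mathbb E_{x,a}f\ge0$. Every completed sweep $j$ at $x$ with step $d$ has $\mathbb E_{x,a}w_{[j]}\ge d$ for all $a$, and lowers $V(x)$ by exactly $d$. Moreover, $V\ge V^*$ at all times.*

Index the samples by $t=(k,m,h)$ in lexicographic order. Let $x_t,a_t,d_t,w_t,\phi_t$ be the associated quantities, and let $\mathbb E_t$ be the conditional expectation over the outcome of sample $t$. Define
$$\sigma_t^2=\mathrm{Var}_t\big(r+V^*(x')\big),\qquad D_t=\mathbb E_t\big[(V^k-V^*)(x')^2\big],$$
$$\rho_t=D_t+\tfrac1N+\lambda^2H^2\big(\sigma_t^2+\mathbb E_tw_t^2\big).$$
The *cost* of a pool $p$ is $C_p=\sum_{s}\big(\sum_{t\in s}\mathbb E_t\phi_t\big)_+$, where $s$ ranges over its segments. Set
$$R=\sum_pC_p+L\sum_t\big(d_t+\lambda\mathbb E_tw_t^2\big)+L\big(\lambda H^2N+H/\lambda\big).\tag{1}$$
This quantity controls both the regret and the number of sweeps.

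**Lemma 3.** *The regret is at most $2R+4H^2L$, and at most $HR/\Lambda+SHL$ sweeps are played. Furthermore,*
$$\sum_t(\sigma_t^2+\mathbb E_tw_t^2)\lesssim H^2(N+R),\qquad \sum_t\rho_t\lesssim H^2R,\qquad \sum_td_t\lesssim SH\Lambda+MSH^2 .$$

For a pool $p$, let $n_p$ and $G_p$ be its numbers of samples and segments. Let $\sigma_p$ be the common value of $\sigma_t$ in the pool, and put
$$\rho_p=\sum_{t\in p}\rho_t,\qquad B_p=\sqrt{G_p\rho_p}+G_pH .$$
The next lemma shows that splitting a pool among agents affects only the lower-order term $B_p$.

**Lemma 4.** *Every pool satisfies $C_p\lesssim\sigma_p\sqrt{n_p}+B_p$.*

When $A\ge H$ there may be $AJ$ pools, and summing Lemma 4 directly would lose $\sqrt H$. The margins prevent this. Fix $(x,a)$ and let $\sigma^2=\mathrm{Var}_{x,a}(r+V^*(x'))$. For a sweep $j$ with step $d$, put
$$g=d+\lambda\sigma^2,\qquad \ell_j=\big\lfloor \mathbb E_{x,a}w_{[j]}/g\big\rfloor,\qquad D_{[j]}=\tfrac1N+\mathbb E_{x,a}\big[(V^{[j]}-V^*)(x')^2\big].$$
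The *type* of a completed sweep $j$ is $(d,\ell_j,\lceil\log_2D_{[j]}\rceil)$. We say that sweep $j+1$ is *covered* for $a$ if some completed sweep $i\le j$ has the same type as $j$ and satisfies $\xi_i(x,a)\ge\xi_{j+1}(x,a)+9$.

Let $X(x,a)$ be the sum of $1/(1+\ell_j)$ over the completed sweeps $j$ at $x$ that are followed by an uncovered sweep.

**Lemma 5.** $\sum_{x,a}X(x,a)\lesssim SHA+J$.

Roughly, a covered trial ends quickly, and an uncovered trial costs $1/(\lambda(1+\ell_j))$. This leads to the main estimate.

**Lemma 6.** *With $G=(A+M)J$,*
$$\sum_pC_p\lesssim\lambda H^2(N+R)+\frac{\kappa SA}{\lambda}+\kappa H\sqrt{GR}+\kappa GH .$$

We can now prove the upper bound.

**Theorem 7.** *For a suitable choice of parameters, Algorithm 1 always sends $\widetilde O(MSH^2)$ bits, and with probability at least $1-\delta$,*
$$\mathrm{Reg}=\widetilde O\Big(\sqrt{H^3SAMK}+(A+M)SH^6\Big).$$

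*Proof.* Insert Lemmas 3 and 6 into (1), and use $MSH^2\le GH$. For a universal $c_1\ge1$,
$$R\le L^{c_1}\Big(SH\Lambda+\lambda H^2N+\frac{\kappa SA}\lambda+\kappa GH+\lambda H^2R+\kappa H\sqrt{GR}\Big).$$
Let $c=2c_1+1$, and suppose that $\lambda\le L^{-c}H^{-2}$. Then
$$L^{c_1}\lambda H^2R\le \frac R8,\qquad L^{c_1}\kappa H\sqrt{GR}\le \frac R2+\frac12L^{2c_1}\kappa^2H^2G .$$
Rearranging gives
$$R\le L^c(SH\Lambda+\Phi),\qquad\text{where }\ \Phi=\lambda H^2N+\frac{\kappa SA}{\lambda}+(A+M)SH^3\kappa^3 .$$

Choose
$$\kappa=\lceil4L^cH\rceil,\qquad \lambda=\min\Big\{\sqrt{\tfrac{SA}{HN}},\ L^{-c}H^{-2}\Big\},$$
and let $\Lambda$ be the smallest power of two that is at least $\Phi/(SH)$. These choices meet the standing conditions, and they give $R\le2L^cSH\Lambda\le4L^c\Phi$.

By Lemma 3, at most $2L^cSH^2+SHL\le J-SH$ sweeps are played. At most $SH$ sweeps start at once, so the algorithm never halts. Lemma 3 therefore bounds the regret of all $K$ episodes by
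$$\widetilde O(\Phi)=\widetilde O\big(\sqrt{H^3SAN}+(A+M)SH^6\big).$$
Finally, $J=\widetilde O(SH^2)$, so Lemma 1 gives the communication bound. ∎

## 4 A Lower Bound on Communication

The dependence on $M$ and $S$ in Theorem 7 cannot be improved. To benefit from the others, an agent must receive information about a constant fraction of the states. We lose a factor $\log K$ because the timing of a message also carries information.

**Theorem 8.** *There are universal constants $c,C>0$ such that the following holds whenever $S\ge3$, $H\ge2$, $\min\{A,SH\}\ge C$ and $K\ge SAH$. Suppose that a protocol, possibly with public randomness, sends at most $cMSH/\log K$ bits in expectation on every MDP. Then on some MDP,*
$$\mathbb E[\mathrm{Reg}]\ge cM\sqrt{H^3SAK}.$$

*Proof.* We use a standard kind of hard instance (cf. Domingues et al., 2021). There is a good state, a bad state, and $S'=S-2$ ordinary states. Episodes start at a uniformly random ordinary state.

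Let $h_0=\lfloor H/2\rfloor$. The ordinary states at steps $h\le h_0$ are *decision states*, and there are $n=S'h_0\ge SH/9$ of them. Each has an independent, uniformly random best action $\theta_x$. From a decision state, action $a$ leads to the good and bad states with probabilities $(\frac12\pm\varepsilon\,\mathbb I[a=\theta_x])/H$, and otherwise to a uniformly random ordinary state. All other states stay in place. The reward is 1 in the good state after step $h_0$, and 0 elsewhere. Each play of $a\ne\theta_x$ adds at least $\varepsilon/2$ to the expected regret.

Set $\nu=K/S'$, $\tau=\lceil16\nu/A\rceil$ and $\varepsilon^2=H/(32\tau)$. For large $C$,
$$16H\le\tau\le17\nu/A\le\nu/8.$$
Hence $\varepsilon\le\frac12$ and $\varepsilon=\Omega(\sqrt{HSA/K})$.

Fix an agent. Call $x$ *solved* if $\theta_x$ is among the first $\lfloor A/8\rfloor$ actions that this agent plays $\tau$ times at $x$. Let $E$ be the event that at least $n/2$ states are solved.

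*An isolated agent.* Let the agent read its outcomes from an independent tape for each $(x,a)$, and let $P$ be the resulting law, including $\theta$. Let $Q$ be the same law, except that the first $\tau$ entries of every tape use $\varepsilon=0$.

Under $Q$, the outcomes of an action do not depend on $\theta$ until it has been played $\tau$ times. We may therefore draw independent uniform ranks $u_x\in[A]$, and declare the $u_x$-th action to reach $\tau$ plays at $x$ to be $\theta_x$. The number of solved states is then dominated by $\mathrm{Bin}(n,1/8)$. Hoeffding's inequality gives $Q(E)\le e^{-n/4}$.

Given $\theta$, the two laws differ in $n\tau$ tape entries, each with $\chi^2$-divergence $4\varepsilon^2/H$. By Cauchy–Schwarz,
$$P(E)\le\sqrt{Q(E)\,(1+4\varepsilon^2/H)^{n\tau}}\le e^{-n/16}.$$

*An agent that receives few bits.* Let $\beta=n/(32\log(4K+1))$. Describe each received bit by its value, its episode, and whether it ends a message. There are then at most $(4K+1)^\beta=e^{n/32}$ incoming transcripts with at most $\beta$ bits.

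Hard-wiring one transcript turns the agent into an isolated agent. On the same tapes and coins, the real agent behaves like the one with its actual transcript hard-wired. By a union bound, the probability that the agent receives at most $\beta$ bits and $E$ occurs is at most $e^{-n/32}\le1/10$.

For small $c$, Markov's inequality shows that at least $M/2$ agents each receive more than $\beta$ bits with probability at most $1/10$. Fix such an agent. Whatever it plays, its number of visits to a decision state is binomial with mean in $[\nu/2,\nu]$. By the Chebyshev and Markov inequalities, with probability at least $9/10$, at least $3n/4$ decision states have between $\nu/4$ and $2\nu$ visits.

Thus with probability at least $7/10$, at least $n/4$ states have such a visit count and are unsolved. At each of them, at most $2\nu/\tau\le A/8$ actions reach $\tau$ plays. So $\theta_x$ is played fewer than $\tau\le\nu/8$ times, and wrong actions are played at least $\nu/8$ times. The expected regret, averaged over $\theta$, is therefore
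$$\Omega(Mn\nu\varepsilon)=\Omega\big(M\sqrt{H^3SAK}\big).\qquad∎$$

## 5 Conclusion and Future Directions

We showed that federated agents can attain the minimax regret with $\widetilde O(MSH^2)$ bits, and that any worst-case speedup beyond logarithmic factors requires $\widetilde\Omega(MSH)$ bits. The server acts as a less-informed leader, and the history of its values replaces the action statistics that are never sent. The remaining factor $H$ arises because a state's value is lowered about $H$ times on average, and we do not know whether it is necessary. Other directions are to reduce the additive regret term and to allow agents with different environments.

## Appendix A: Omitted Proofs

We place the seed in the initial $\sigma$-field and apply Lemma 10 to every test and every window. A test is indexed by its state, agent, first episode and certificate. A window is indexed by its state, action and first episode. In both cases, the inclusion of a sample and the function applied to it are determined before its outcome is drawn.

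There are $\mathrm{poly}(SAHN)$ such sequences. For large $c_L$, these applications, the applications of Lemma 9 below, and the event in the proof of Lemma 5 all hold with probability at least $1-\delta$. Except in the proof of Lemma 1, we work on this event.

### Proof of Lemma 1

Apart from the seed, every message has $O(L)$ bits. A queue is an interval, and a table is named by an episode number. Rewards are binary and values are multiples of $2^{-\lceil\log_2N\rceil}$, so the window sums are sent exactly.

Consider one sweep. Each record is an upper bound on the length of its queue. A contact replaces the largest record $q$, and the free agent's record, by numbers at most $q/2$. While the largest record lies in $[2^i,2^{i+1})$, each contact therefore reduces the number of records that are at least $2^i$. So there are at most $M(1+\log_2A)$ contacts.

When all records reach zero, the server asks every agent for its current action, and no further trial opens. From then on, the numbers of agents in the open trials differ by at most one. A trial that ends while $u$ trials are open thus frees at most $\lceil M/u\rceil$ agents. The number of joins is at most
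$$M+\sum_{u\le M}\lceil M/u\rceil=O(ML).$$

A pool has at most $L$ windows, so each member of a shared trial accounts for $O(L)$ messages. Including announcements and reports of free agents, a sweep uses $O(ML^2)$ messages.

The visit counts use $O(MSHL)$ further messages. If $A<H$, the pools use $O(MSHAL)=O(MJL)$ messages. The seed costs $O(MJL^2)$ bits. Since there are at most $J$ sweeps, the total is $O(MJL^3)$ bits. ∎

This argument also shows that a sweep has $A+O(ML)$ pairs of an agent and a trial. Each pair gives at most $L$ segments, so
$$\sum_pG_p\lesssim(A+M)J=G.\tag{2}$$

### Proof of Lemma 2

Pool certificates are valid by Lemma 10 and the bound $y\le H$. For the other claims we use induction over episodes.

Suppose that a test with a valid certificate $f$ passes in sweep $j$. Lemma 10 gives $\sum_t\mathbb E_t(\phi_t-f)>0$, so $\mathbb E_t\phi_t>0$ for some sample $t$. During the sweep, $V(x)$ is fixed and the other values do not increase. Since $\psi_\xi$ is increasing, $\phi_t\le\phi_{[j]}$ pointwise. Hence $\mathbb E_{x,a}\phi_{[j]}\ge0$.

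If the sweep is completed, this holds for every $a$. Since $\xi\ge1$, it follows that $\mathbb E_{x,a}w_{[j]}\ge d$. Therefore
$$V^{[j]}(x)-d\ge\max_a\mathbb E_{x,a}\big[r+V^{[j]}(x')\big]\ge V^*(x)\ge0 .\qquad∎$$

### Proof of Lemma 3

Let $e_t=(V^k-V^*)(x_t)$, $e'_t=(V^k-V^*)(x'_t)$ and $\Delta_t=V^*(x_t)-Q^*(x_t,a_t)$. All three lie in $[0,H]$, and
$$w_t=e_t+\Delta_t-e'_t-\big(r_t+V^*(x'_t)-Q^*(x_t,a_t)\big).\tag{3}$$
Write $h(t)$ for the step of sample $t$. Taking conditional expectations in (3) and telescoping along each trajectory gives, for every $h$,
$$\sum_{h(t)=h}e_t+\sum_{h(t)\ge h}\Delta_t=\sum_{h(t)\ge h}\mathbb E_tw_t+\sum_{h(t)\ge h}(\mathbb E_te'_t-e'_t).$$
Each segment belongs to a single step, so the first sum on the right is at most the first two terms of (1). The second sum is at most $\lambda H^2N+LH/\lambda$, by Lemma 9(a) with $\eta=\lambda/H$. Hence
$$\sum_t\Delta_t\le R,\qquad \sum_te'_t\le\sum_te_t\le HR.\tag{4}$$

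*Regret.* The regret of a trajectory is the conditional expectation of the sum of its $\Delta_t$, and that sum lies in $[0,H^2]$. Lemma 9(b) and (4) give the bound.

*Sweeps.* A completed sweep at $x$ with step $d<H$ is preceded by at least $\Lambda/d$ visits to $x$. For each visit $t$ to $x$, the gap $e_t$ is at least the sum of all later decrements of $V(x)$. Each such sweep therefore contributes at least $\Lambda$ to $\sum_te_t$, so there are at most $HR/\Lambda$ of them. In addition, each state has at most one completed sweep with $d=H$, at most $1+\log_2N$ abandoned sweeps, and at most one unfinished sweep.

*Second moments.* Along a trajectory, $Z_h=H-\sum_{i<h}r_i-V^*(x_h)$ is a submartingale with values in $[0,H]$. Thus $\mathbb E_hZ_{h+1}^2\ge Z_h^2+\sigma_h^2$, and $\sum_h\sigma_h^2$ has expectation at most $H^2$. Lemma 9(b) gives
$$\sum_t\sigma_t^2\le2H^2N+4H^3L.$$
By the same lemma, (4) and $R\ge HL$,
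$$\sum_tD_t\le H\sum_t\mathbb E_te'_t=O(H^2R).$$
By (3), $\mathbb E_tw_t^2\le4(He_t+H\Delta_t+D_t+\sigma_t^2)$. This proves the first displayed bound of the lemma. The bound on $\sum_t\rho_t$ follows because $\lambda H^2\le1$ and $\lambda H^2N\le R$.

*Step sizes.* At least $i-M$ visits to $x$ precede the episode containing its $i$-th visit. For $i>M$, that visit therefore has $d_t\le4\Lambda/(i-M)$. The total at $x$ is at most $MH+4\Lambda(1+\log N)$. ∎

### Proof of Lemma 4

No test passes before the last sample of its segment. Apply Lemma 10 to all samples but the last, and bound the last by $6LH$. For every segment $s$, each of its tests, and every constant $z$, we get
$$\sum_{t\in s}\mathbb E_tY_t\lesssim\sqrt{\sum_{t\in s}\mathbb E_t(Y_t-z)^2}+H.\tag{5}$$

The pool receives at most $G_p$ samples per episode. The closing rule therefore gives $n_q\le4n_{q-1}+G_p$ for every window, and $\nu_q\ge n_q/2$ for every closed window. In particular, the first window costs at most $G_pH$. For a later window $q+1$,
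$$\nu_{q+1}\le6\nu_q+G_p,\qquad \nu_{q+1}\le16n_{q-1}+5G_p.\tag{6}$$

Let $D^{(q)}=\mathbb E_{x,a}[(V^{(q)}-V^*)(x')^2]\le H^2$. Each of the $n_{q-1}$ samples before window $q$ has $D_t\ge D^{(q)}$, because the table decreases and stays above $V^*$. So (6) gives
$$\nu_{q+1}D^{(q)}\le16\rho_p+5G_pH^2.\tag{7}$$

We have $\mathbb E_{x,a}f_q\le H$. Lemma 10 also gives
$$\mathbb E_{x,a}f_q\lesssim\sqrt{(\sigma_p^2+D^{(q)})/\nu_q}+H/\nu_q.$$
Use this bound for at most $6\nu_q$ samples of window $q+1$, and the bound $H$ for the rest. By (6) and (7),
$$\nu_{q+1}\mathbb E_{x,a}f_q\lesssim\sqrt{\nu_{q+1}(\sigma_p^2+D^{(q)})}+G_pH\lesssim\sigma_p\sqrt{n_p}+B_p.\tag{8}$$

Within a segment of window $q+1$, the variable $Y_t=\phi_t-f_q$ equals a constant plus
$$(V^{(q)}-V^k)(x'_t)-\xi\lambda w_t^2 .$$
This expression has second moment $\lesssim D^{(q)}+\rho_t$. By Cauchy–Schwarz and (7), the right sides of (5) sum to $\lesssim B_p$ over the segments of the window. Adding (8) and summing over at most $L$ windows proves the lemma. ∎

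### Proof of Lemma 5

The types depend on the margins through the run of the algorithm. We therefore prove the bound for all possible runs at once.

The *history* of a run lists, for every sweep, its state, its last episode, its step size, and whether it was completed. There are at most $e^{LJ}$ histories. For the given MDP, a history determines all the tables and hence all the types. Fix a history that arises in some run satisfying Lemma 2. Regard $X(x,a)$ as a function of the margins alone.

Suppose first that the margins come from independent fair bits, so that $\Pr(\xi>v)=2^{-v}$ for $0\le v<\bar\xi$. We use the norm
$$\|Z\|=\inf\{b>0:\mathbb Ee^{|Z|/b}\le2\}.$$
Fix $(x,a)$ and a type, and let $i_1<\dots<i_n$ be the completed sweeps of that type that are followed by another sweep. For $v\in[\bar\xi]$, let $Z_v$ count the indices $u$ such that $\max_{u'\le u}\xi_{i_{u'}}=v$ and the event $E_u=\{\xi_{i_u+1}>v-9\}$ occurs. The number of these sweeps with an uncovered successor is $\sum_vZ_v$.

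Let $v<\bar\xi$. For $u<n$, put $F_u=\{\xi_{i_{u+1}}>v\}$. The pair $(E_u,F_u)$ depends only on margins with indices in $(i_u,i_{u+1}]$, so the pairs are independent. Since $\Pr(E_u)\le2^{9-v}$ and $\Pr(F_u)=2^{-v}$,
$$\Pr(F_u\mid E_u\cup F_u)\ge1/513.$$
Once some $F_u$ occurs, no later index is counted in $Z_v$. If $Z_v\ge z+2$, then $F_u$ must fail at the first $z$ indices where $E_u\cup F_u$ occurs. Hence $\Pr(Z_v\ge z+2)\le(512/513)^z$, and $\|Z_v\|=O(1)$.

For $v=\bar\xi$, the variable $Z_v$ is at most a sum of independent indicators with total mean at most $K2^{9-\bar\xi}=O(1)$. Again $\|Z_v\|=O(1)$.

There are at most $L$ values of $d$ and at most $L$ values of $\lceil\log_2D_{[j]}\rceil$. Also $0\le\ell_j\le N$, since $d\ge H/N$. So the weights $1/(1+\ell)$ sum to at most $L^3$ over all types. The triangle inequality gives $\|X(x,a)\|\le b$ for some $b=O(L^4)$. The variables $X(x,a)$ are independent, so Markov's inequality yields
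$$\Pr\Big(\sum_{x,a}\lceil X(x,a)\rceil>SHA+b\big(SHA+L(J+1)\big)\Big)\le e^{-L(J+1)}.\tag{9}$$

Now order the $SHAK\bar\xi$ margin bits by $(x,a,j)$. The event in (9) is decided by a read-once branching program that stores an integer running sum and the at most $J$ relevant margins of the current pair. Its width is $2^{O(JL)}$, uniformly over MDPs and histories.

The protocol uses the generator of Lemma 11 for this width, with error $e^{-L(J+1)}$. Its seed has $O(JL^2)$ bits. Under this generator, the event in (9) has probability at most $2e^{-L(J+1)}$. A union bound over histories shows that, with probability at least $1-2e^{-L}$, the claimed bound holds for all of them, including the realized one. ∎

### Proof of Lemma 6

By (2), Lemma 3 and Cauchy–Schwarz,
$$B:=\sum_pB_p\lesssim H\sqrt{GR}+GH.\tag{10}$$
Lemma 4 also implies
$$C_p\lesssim\lambda\sigma_p^2n_p+1/\lambda+B_p.\tag{11}$$
If $A<H$, there are at most $SHA\le\kappa SA$ pools. Summing (11) and using Lemma 3 proves the claim in this case.

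Now let $A\ge H$, so that pools are trials. Call the trial of $(x,a)$ in sweep $j+1$ *regular* if sweep $j$ was completed, has the same step $d$, and satisfies $D_{[j]}\le2D_{[j+1]}$. The step takes at most $L$ values, and $D_{[j]}$ is nonincreasing within $[1/N,H^2+1]$. So each pair $(x,a)$ has $O(L)$ irregular trials. We bound these by (11).

Consider a regular trial $p$ in sweep $j+1$. Write $\mathbb E=\mathbb E_{x,a}$, $\xi=\xi_{j+1}(x,a)$ and $\sigma=\sigma_p$. Since the table is nonincreasing, every sample $t\in p$ satisfies
$$\phi_t\ge\psi_\xi(w_{[j]}-d)\ \text{ pointwise},\qquad D_{[j]}\le2\rho_t.\tag{12}$$
Here $w_{[j]}-d\in[-H,H]$ by Lemma 2. Moreover, every sweep $i$ satisfies
$$\sigma^2/2-D_{[i]}\le\mathrm{Var}(w_{[i]})\le2\sigma^2+2D_{[i]}.\tag{13}$$

*Uncovered regular trials.* Let $\mu=\mathbb Ew_{[j]}-d$, which lies in $[0,H]$ by Lemma 2. By (12) and (13),
$$\mathbb E_t\phi_t\ge\mu-\xi d-\xi\lambda\big(\mu^2+2\sigma^2+2D_{[j]}\big)\ge(\ell_j/2-2L)g-4L\lambda\rho_t .$$
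Suppose that $\ell_j\ge8L$. Summing over $t$ and using $g\ge\lambda\sigma^2$ gives
$$\sigma^2n_p\lesssim\frac{C_p+\lambda\rho_p}{\lambda\ell_j}.$$
Substituting this into Lemma 4 and solving for $C_p$ gives $C_p\lesssim1/(\lambda\ell_j)+\lambda\rho_p+B_p$. If $\ell_j<8L$, we use (11) instead. In both cases,
$$C_p\lesssim\frac1{\lambda(1+\ell_j)}+\lambda\sigma^2n_p+\lambda\rho_p+B_p .$$
Since $A\ge H$ and $\kappa\ge H$, we have $SHA+J\le2\kappa SA$. By Lemmas 3 and 5, the irregular trials and the uncovered regular trials together cost
$$\lesssim\kappa SA/\lambda+\lambda H^2(N+R)+B.\tag{14}$$

*Covered regular trials.* Let $i\le j$ be a covering sweep, and consider the test with $Y_t=\phi_t-\phi_{[i]}$. We show that it has positive drift and small noise.

Sweeps $i$ and $j$ have the same type, so $D_{[i]}\le2D_{[j]}\le4\rho_t$. Let $u=w_{[j]}-d-w_{[i]}$. Then $|\mathbb Eu|\le2g$ and $|u|\le2H$. Also, $u$ is a constant plus $(V^{[i]}-V^{[j]})(x')$, so $\mathrm{Var}(u)\le D_{[i]}$. Hence $\mathbb Eu^2\le4Hg+D_{[i]}$.

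By (12) and $\xi_i\ge\xi+9$,
$$Y_t\ge u-\xi\lambda\big(2uw_{[i]}+u^2\big)+9\big(d+\lambda w_{[i]}^2\big)\ge u-2L^2\lambda u^2+9d+8\lambda w_{[i]}^2 .$$
Take expectations, and use (13) and $8L^2\lambda H\le1$. This gives
$$\mathbb E_tY_t\ge-3g+9d+4\lambda\sigma^2-10L^2\lambda D_{[i]}\ge g-40L^2\lambda\rho_t.\tag{15}$$

On the other hand, $Y_t$ equals a constant plus
$$(V^{[i]}-V^k)(x'_t)-\xi\lambda w_t^2+\xi_i\lambda\big(w_{[i]}^2-(\mathbb Ew_{[i]})^2\big).$$
The second moment of this expression is
$$\lesssim D_{[i]}+\lambda^2H^2\big(\mathbb E_tw_t^2+\mathrm{Var}(w_{[i]})\big)\lesssim\rho_t.$$
Summing (5) over the segments of $p$ gives $\sum_{t\in p}\mathbb E_tY_t\lesssim B_p$. Together with (15) and $g\ge\lambda\sigma^2$, this implies
$$\sigma^2n_p\lesssim\rho_p+B_p/\lambda .$$

There are at most $AJ=\kappa SHA$ trials. By Lemma 4, Cauchy–Schwarz and Lemma 3, the covered regular trials cost in total
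$$\lesssim B+\sqrt{AJ\,H^2R}+\sqrt{\frac{SHA}{\lambda}\cdot\kappa B}\ \lesssim\ H\sqrt{GR}+\frac{SHA}\lambda+\kappa B .$$
Adding (14) and using (10) completes the proof. ∎

## Appendix B: Auxiliary Lemmas

Below, $\mathbb E_t$ denotes conditional expectation given the past.

**Lemma 9** (Freedman, 1975; see Beygelzimer et al., 2011). *Let $(Z_t)$ be an adapted sequence.*

*(a) Suppose that $\mathbb E_tZ_t=0$, $|Z_t|\le b$ and $0<\eta\le1/b$. With probability at least $1-e^{-L}$, for all $n$,*
$$\sum_{t\le n}Z_t\le\eta\sum_{t\le n}\mathbb E_tZ_t^2+L/\eta.$$

*(b) Suppose that $0\le Z_t\le b$. With probability at least $1-2e^{-L}$, for all $n$, each of $\sum_{t\le n}Z_t$ and $\sum_{t\le n}\mathbb E_tZ_t$ is at most twice the other plus $4bL$.*

Part (b) is part (a) applied to $\pm(Z_t-\mathbb E_tZ_t)$ with $\eta=1/(2b)$.

**Lemma 10.** *There is a universal constant $c_0$ with the following property. Let $(Y_t)$ be adapted with $|Y_t|\le6LH$. With probability $1-O(N)e^{-L}$, for all $n\le N$ and all real $z$,*
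$$\Big|\sum_{t\le n}(Y_t-\mathbb E_tY_t)\Big|\le\mathrm{rad}(Y_1,\dots,Y_n)\lesssim\sqrt{\sum_{t\le n}\mathbb E_t(Y_t-z)^2}+H .$$

*Proof.* Let $b=6LH$. Apply Lemma 9(a) to $\pm(Y_t-\mathbb E_tY_t)$ with $\eta=2^{-i}/(2b)$ for $0\le i\le\lceil\log_2N\rceil$. Choosing the best $i$ bounds the left side by
$$O\Big(\sqrt{L\textstyle\sum_{t\le n}\mathrm{Var}_tY_t}+bL\Big).$$

Next apply Lemma 9(b) to $(Y_t-z)^2$ for each $z$ in a grid on $[-b,b]$ with spacing $b/N$. Rounding $z$ to the grid changes each sum by at most $4b^2$. So for all $z\in[-b,b]$, each of $\sum_{t\le n}(Y_t-z)^2$ and $\sum_{t\le n}\mathbb E_t(Y_t-z)^2$ is at most twice the other plus $O(b^2L)$.

For every $z$, the second sum is at least $\sum_{t\le n}\mathrm{Var}_tY_t$. Evaluating at the empirical mean gives the first inequality. The second inequality holds because the empirical mean minimizes the first sum, and the second sum is minimized inside $[-b,b]$. ∎

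**Lemma 11** (Nisan, 1992). *For all $n,W\ge2$ and $\epsilon\in(0,1)$, there is a map from seeds of $O(\log n\cdot\log(nW/\epsilon))$ bits to $\{0,1\}^n$, computable in time polynomial in $n$ and the seed length, with the following property. For every branching program of width $W$ that reads its $n$ input bits once and in order, the acceptance probabilities on a uniform string and on the image of a uniform seed differ by at most $\epsilon$.*
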